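# Learning Balls of Strings from Edit Corrections without Counting Letters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Becerra-Bonache, de la Higuera, Janodet and Tantini (2008) proved that an edit distance ball of centre $o$ and radius $r$ over an alphabet $\Sigma$ can be identified with $O(|\Sigma|+|o|+r)$ correction queries. Their proof characterizes all possible corrections, counts letters in some of them to compute the radius, and then extracts the centre. We give a simpler proof, which needs neither the characterization nor the counting. One short lemma recognizes a longest string of the ball. A second tests whether a string contains the centre as a subsequence. Erasing the superfluous letters of the longest string then leaves the centre, and the number of erased letters is the radius. The resulting query bound does not depend on the alphabet.

**Keywords:** grammatical inference, correction queries, edit distance, balls of strings, subsequences

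## 1. Introduction

Can you find the animal hidden in *scratch*? Suppose that a friend knows the answer, and will tell you whether any given string still hides it. You cross out the *s*, and she says that the animal is still there. You cross out the first *c*, and she says that it is gone, so you put the letter back. After seven questions you are left with *cat*. You have removed four letters, but you did not need to know that number beforehand.

The goal of this paper is to learn balls of strings in the same way. A Learner (he) must find the centre $o$ and the radius $r$ of a ball. He submits strings to an Oracle (she), who accepts those in the ball and corrects the others to a nearest member. The main result of Becerra-Bonache et al. (2008, Proposition 16 and Theorem 18) is that $O(|\Sigma|+|o|+r)$ queries suffice, and that the running time is polynomial when $r$ is polynomially bounded in $|o|$. We prove this result from the definitions, using at most

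$$2(|o|+r)+\lceil\log_2(|o|+r+1)\rceil+1$$

queries. As in their setting, the Learner is given no bound on $|o|$ or $r$, and the Oracle may break ties adversarially.

Section 2 explains what is simplified (2.1) and what is borrowed (2.2). Section 3 contains the definitions. The proof is in Section 4: two lemmas (4.1), the algorithm (4.2) and the consequence for good balls (4.3). Section 5 gives some by-products, and Section 6 concludes.

## 2. Motivations and Related Work

### 2.1 Where Was the Difficulty?

The simplest earlier proof that we know is that of Becerra-Bonache et al. (2008). Its procedure for extracting the centre (their Proposition 13) requires both a longest string of the ball and the radius. These are obtained in four steps.

1. The possible corrections of a string are characterized as the intersection of a metric segment and a circle (their Lemma 10).
2. This characterization and an exchange argument on derivations show that a correction of $a^j$ shorter than $j$ has exactly $r$ more occurrences of $a$ than the centre (their Lemma 15). Summing over all letters gives $|o|+|\Sigma|r$.
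3. The characterization is used again to show that every correction of $(a_1\dots a_n)^k$ is a longest string of the ball, when $\Sigma=\{a_1,\dots,a_n\}$ and $k\ge |o|+r$ (their Proposition 14). Step 2 supplies such a $k$.
4. The radius is computed from $|o|+|\Sigma|r$ and $|o|+r$.

We remove Steps 1, 2 and 4. The length of the correction in Step 3 already tells the Learner when $k$ is large enough, and this can be proved by comparing it with one other string. The centre can then be extracted without the radius.

The same paper mentions, without proof, an algorithm that learns from one string of the ball and $O(|\Sigma|(|o|+r))$ membership queries (its footnote 2). A single correction provides such a string, but this route gives a weaker bound than the theorem.

### 2.2 Which Ideas Are Borrowed?

From Becerra-Bonache et al. (2008) we keep the longest strings, the queries $(a_1\dots a_n)^k$, doubling, and the idea of replacing a deleted letter by padding at the front. To prove that a ball has a unique centre (their Theorem 5), they also use the fact that such padding cannot create an occurrence of a string that begins with another letter. Our Lemma 5 turns this fact into a test. As we recall it, the pair $0^ro$, $1^ro$ is also used by de la Higuera et al. (2008) for identification in the limit.

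Reducing a positive example to a minimal one is a classical technique, used for monotone DNF formulas by Valiant (1984) and Angluin (1988). Mousawi et al. (2026) perform such a reduction for languages closed under insertion. Balls are not closed under insertion, which is why we need Lemma 5.

Related reconstruction problems have been studied for subsequence queries (Skiena and Sundaram, 1995) and distance queries (Hu et al., 2023, 2026). Hu et al. use Proposition 1 below in their first paper, and queries with constant padding in their second. Their Learner receives exact distances to the hidden string and knows a bound on its length.

Our contribution is the stopping rule of Lemma 4, and the observation that these ingredients then suffice without computing the radius first.

## 3. Definitions

Let $\Sigma=\{a_1,\dots,a_n\}$ be an alphabet containing two distinct letters $0$ and $1$. (The one-letter case is treated in Section 4.3.) We denote the empty string by $\lambda$ and the length of $u$ by $|u|$. We write $u\preceq v$, and say that $v$ *contains* $u$, if $u$ is a subsequence of $v$, that is, if $v$ is obtained from $u$ by inserting zero or more letters.

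### 3.1 Edit Distance

The *edit distance* $d(u,v)$ is the least number of single-letter insertions, deletions and substitutions leading from $u$ to $v$ (Levenshtein, 1965). It is symmetric. We need only one other property, which is well known.

**Proposition 1** *If $|u|\le|v|$, then $d(u,v)\ge|v|-|u|$, with equality iff $u\preceq v$.*

**Proof** Only insertions increase the length, so at least $|v|-|u|$ of them are needed. Equality holds iff insertions alone lead from $u$ to $v$. ∎

### 3.2 Balls of Strings

**Definition 2 (Ball)** *For $o\in\Sigma^*$ and an integer $r\ge0$, let $B_r(o)=\{w\in\Sigma^*: d(o,w)\le r\}$.*

From now on, $B_r(o)$ is the target and $\ell=|o|+r$. Proposition 1 gives:

$$\text{if } w\in B_r(o), \text{ then } |o|-r\le|w|\le\ell; \tag{1}$$

$$\text{if } |w|=\ell, \text{ then } \big(w\in B_r(o)\iff o\preceq w\big). \tag{2}$$

### 3.3 Queries

**Definition 3 (Correction Query)** *Given a string $v$, the Oracle answers* YES *if $v\in B_r(o)$. Otherwise she returns a string of her choice among those of $B_r(o)$ nearest to $v$.*

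We denote her answer by $\mathrm{CQ}(v)$. We let $C(v)$ be $v$ if the answer is YES, and the returned string otherwise. In both cases, $C(v)$ is a string of the ball nearest to $v$.

## 4. Identifying Balls of Strings by Erasing Letters

To play the game of the introduction, the Learner needs a string that contains the centre, and a way to check that it still does after a letter is erased.

### 4.1 Technicalities

#### 4.1.1 Recognizing a String of Maximum Length

The string $(a_1\dots a_n)^k$ contains every string of length at most $k$: take the $i$-th letter from the $i$-th block. Among these short strings, the longer ones are therefore the nearer ones.

**Lemma 4** *Let $v=(a_1\dots a_n)^k$ and $w=C(v)$. If $|w|<k$, then $|w|=\ell$.*

**Proof** Otherwise $|o|-r\le|w|<\ell$, by (1). Let $z$ be the prefix of $o0^r$ of length $|w|+1$. One of $o$ and $z$ is a prefix of the other, and their lengths differ by at most $r$, so $z\in B_r(o)$. As $|z|\le k$, we have $z\preceq v$, and Proposition 1 gives

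$$d(z,v)=|v|-|z|<|v|-|w|\le d(w,v).$$

Thus $w$ is not a string of the ball nearest to $v$, a contradiction. ∎

#### 4.1.2 Testing whether a String Contains the Centre

By (2), one query tells whether a string of length $\ell$ contains $o$. A shorter string can be padded to that length. The padding might supply missing letters of $o$, so we try two different paddings.

**Lemma 5** *Let $|u|\le\ell$ and $m=\ell-|u|$. Then $o\preceq u$ iff both $0^mu$ and $1^mu$ belong to $B_r(o)$.*

**Proof** By (2), $a^mu\in B_r(o)$ iff $o\preceq a^mu$. If $o\preceq u$, this holds for every letter $a$. If $o\not\preceq u$, any occurrence of $o$ in $a^mu$ starts in the padding, so $o$ begins with $a$. This cannot hold for both $a=0$ and $a=1$. ∎

### 4.2 An Algorithm to Learn the Balls

The Learner doubles $k$ until Lemma 4 applies. He then goes once through the resulting string, and keeps in $p$ the letters that cannot be erased.

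---

**Algorithm 1** ERASE

**Require:** The alphabet $\Sigma=\{a_1,\dots,a_n\}$

**Ensure:** The centre and the radius of the target

1. **for** $k=1,2,4,8,\dots$ **do** $w\leftarrow C\big((a_1\dots a_n)^k\big)$ **until** $|w|<k$
2. write $w=b_1\dots b_{|w|}$ and set $p\leftarrow\lambda$
3. **for** $i=1$ **to** $|w|$ **do**
4. &emsp; $u\leftarrow p\,b_{i+1}\dots b_{|w|}$; $\ m\leftarrow|w|-|u|$
5. &emsp; **if** $\mathrm{CQ}(0^mu)\ne\text{YES}$ **or** $\mathrm{CQ}(1^mu)\ne\text{YES}$ **then** $p\leftarrow p\,b_i$
6. **end for**
7. **return** $(p,\ |w|-|p|)$

---

For instance, take $B_2(11)$ over $\{0,1\}$. For $k=1,2,4,8$, the string $w$ has length $2,4,4,4$, so line 1 stops at $k=8$, say with $w=0110$. The second loop runs as follows, and the output is $(11,2)$.

| $i$ | $u$ | $0^mu$ | $1^mu$ | $b_i$ | $p$ |
|---|---|---|---|---|---|
| 1 | 110 | 0110: YES | 1110: YES | erased | $\lambda$ |
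| 2 | 10 | 0010: corrected | 1110: YES | kept | 1 |
| 3 | 10 | 0010: corrected | 1110: YES | kept | 11 |
| 4 | 11 | 0011: YES | 1111: YES | erased | 11 |

**Theorem 6** *For every ball $B_r(o)$ and all choices of the Oracle,* ERASE *returns $(o,r)$. With $\ell=|o|+r$, it asks at most $2\ell+\lceil\log_2(\ell+1)\rceil+1$ correction queries and runs in time polynomial in $|\Sigma|+\ell$.*

**Proof** By (1), line 1 stops once $k>\ell$. When it stops, $|w|=\ell$ by Lemma 4, so $o\preceq w$ by (2).

By Lemma 5, the second loop erases each letter of $w$ in turn iff the remaining string $u$ still contains $o$. Hence $o\preceq p$ at the end. If $p\ne o$, some letter of $p$ can be erased without losing $o$. Since the loop only removes letters, this was already true when that letter was examined, and it would not have been kept. So $p=o$ and $|w|-|p|=r$.

Line 1 asks at most $\lceil\log_2(\ell+1)\rceil+1$ queries, each of length at most $2|\Sigma|(\ell+1)$. The second loop asks at most $2\ell$ queries of length $\ell$. Every correction has length at most $\ell$. The work consists of writing these queries and reading the answers, which gives the time bound. ∎

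### 4.3 The Good Balls Are Learnable with ERASE

The size of the pair $(o,r)$ is about $|o|+\log r$. To obtain bounds polynomial in this size, Becerra-Bonache et al. (2008) restrict the radius as follows.

**Definition 7 (Good Balls)** *For a polynomial $q$, the ball $B_r(o)$ is $q$-good if $r\le q(|o|)$. It is very good if $r\le|o|$.*

Substituting these bounds in Theorem 6 gives their Theorem 18, with the term $|\Sigma|$ replaced by $1$.

**Corollary 8**

- *For every fixed polynomial $q$, the $q$-good balls are identifiable in polynomial time with $O(1+|o|+q(|o|))$ correction queries. The Learner need not know $q$.*
- *The very good balls are identifiable in polynomial time with $O(1+|o|)$ correction queries.*

The original algorithm also requires two letters, since it divides by $|\Sigma|-1$. If $\Sigma=\{0\}$, the centre need not be unique, but the ball can still be identified. It equals $\{0^i:s\le i\le\ell\}$, where $s=\max(0,|o|-r)=|C(\lambda)|$. Lemma 4 does not use the letter $1$, so line 1 still finds $\ell$. The Learner returns $(\lambda,\ell)$ if $s=0$, and $(0^{(\ell+s)/2},(\ell-s)/2)$ otherwise.

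## 5. Getting More from the Same Proof

The proof is complete, and nothing in it depends on this section. We again assume $|\Sigma|\ge2$, and put $h=\lceil\log_2(\ell+1)\rceil$.

### 5.1 Using Fewer Correction Queries

One query in line 5 is enough. Choose $a\in\{0,1\}$ different from the first letter of $pb_i$. If ERASE erases $b_i$, then $a^mu$ is accepted. If it keeps $b_i$, then $o\not\preceq u$ and $pb_i$ is a prefix of the output $o$. So $o$ does not begin with $a$, and $a^mu$ is corrected, by the proof of Lemma 5. This single query thus leads to the same decision, and the total falls to at most $\ell+h+1$.

When the radius is large, it is better to erase many letters at once.

**Proposition 9** *Every ball is identifiable with at most $(2|o|+3)h+1$ correction queries.*

**Proof** Let $p$ be the letters kept so far and $y$ the unexamined suffix of $w$. ERASE next removes the longest prefix of $y$ whose removal from $py$ leaves a string containing $o$, and keeps the following letter, if any. If a prefix can be removed, so can every shorter one. Binary search therefore finds the longest with at most $h$ applications of Lemma 5, or $2h$ queries. Exactly $|o|$ letters are kept, so there are at most $|o|+1$ searches. Line 1 adds at most $h+1$ queries. ∎

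The number of queries is thus polynomial in the size of $(o,r)$ for all balls, good or not. The same cannot hold for the time if queries are written out in full, since $B_r(\lambda)$ and $B_{r+1}(\lambda)$ both contain every string of length at most $r$.

### 5.2 Using a Weighted Edit Distance

Let insertions and deletions cost $1$, and keep the radius an integer. Give the substitutions any positive symmetric costs, or forbid them. Proposition 1 holds with the same proof, and we used nothing else about $d$ except symmetry. All the results above therefore hold unchanged.

The letter-counting lemma of the original proof fails in this generality. If substitutions are forbidden and $\Sigma=\{0,1\}$, then $B_1(1)=\{\lambda,1,01,10,11\}$. The string $\lambda$ is a correction of $0^j$ for every $j\ge1$, although that lemma would require it to have one occurrence of $0$. So our argument does not rely on that lemma, even implicitly.

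## 6. Discussion and Conclusion

We have derived the learnability of balls from the relation between edit distance, length and subsequences. The proof does not describe the set of corrections, count occurrences of letters or use the triangle inequality.

Two other parts of Becerra-Bonache et al. (2008) are separate from their main theorem, and we have not revisited them. The first is their logarithmic bound for an irrational substitution cost. The second is their experimental study of an approximate Oracle. Only line 1 of ERASE reads the corrections, since the second loop uses membership alone. For an Oracle who is right about membership but imprecise in her corrections, Lemma 4 is therefore the only step that would have to be made robust.
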